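\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=({\it\roman*})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PSD}{\mathcal{S}^2_+}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{Sharp growth orders for nonlinear programming reformulations of problems over symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
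\maketitle

\begin{abstract}
\noindent Squared slack variables turn a nonlinear symmetric cone problem into an ordinary nonlinear program, whose second order sufficient condition forces strict complementarity. Louren\c{c}o, Fukuda and Fukushima asked whether some other reformulation avoids this. For every nondegenerate solution with quadratic growth, we determine how much growth can be retained around a lifted solution, over all twice continuously differentiable local reformulations satisfying a given constraint qualification. Let $d$ be the largest rank deficit in strict complementarity among the simple blocks where the constraint has at least two zero eigenvalues. If $d=0$, quadratic growth can be retained. If $d\ge 2$, the best order is $4$, which squared slack variables attain. If $d=1$, the best order is $4$ under linear independence, $3$ under the Mangasarian--Fromovitz condition, and $8/3$ under the Abadie or Guignard condition. The improved reformulations depend on the objective through the multiplier, and we show that such a dependence is necessary. The three orders give sharp worst-case local rates $k^{-2}$, $k^{-3}$ and $k^{-4}$ for the projected gradient method near a strict lifted minimizer.
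\end{abstract}

\section{Introduction}
The subject of this paper is the nonlinear symmetric cone problem
\begin{equation}\label{P1}\tag{P1}
\begin{array}{ll}
\underset{x}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & h(x)=0,\quad g(x)\in\K .
\end{array}
\end{equation}
The maps $f\colon\R^n\to\R$, $h\colon\R^n\to\R^m$ and $g\colon\R^n\to\E$ are of class $C^2$, and $\K=\{y\circ y\mid y\in\E\}$ is the cone of squares of a Euclidean Jordan algebra $(\E,\circ)$. Products of half-lines, second order cones and positive semidefinite cones are the main examples.

Louren\c{c}o, Fukuda and Fukushima \cite{LFF}, extending \cite{FF16,LFFsdp}, studied \eqref{P1} through the nonlinear program (NLP)
\begin{equation}\label{P2}\tag{P2}
\begin{array}{ll}
\underset{x,y}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & h(x)=0,\quad g(x)=y\circ y .
\end{array}
\end{equation}
In this way, second order conditions and convergence theorems for NLPs become available for \eqref{P1}. However, the second order sufficient condition (SOSC) for \eqref{P2} implies strict complementarity, which the direct conic theory \cite{BS00} does not require. Section~8 of \cite{LFF} asks whether a different NLP reformulation is free of this defect.

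The SOSC implies that the objective grows at least like the square of the distance to the solution. Without strict complementarity, quadratic growth in \eqref{P1} turns into quartic growth in \eqref{P2}. This suggests a quantitative version of the question: what is the smallest order of growth that any reformulation can have? We answer it for every nondegenerate solution with quadratic growth. The reformulations may have any finite number of variables and of $C^2$ equality and inequality constraints. They need only be valid locally, and they may be designed with full knowledge of the solution and its multiplier.

The answer depends on the constraint qualification demanded of the reformulation and on an integer $d$, which measures the failure of strict complementarity in the blocks where the cone is not smooth (Definition~\ref{def:defect}). If $d=0$, there is a reformulation satisfying the SOSC with linearly independent constraint gradients. Otherwise, the best order is given by Table~\ref{tab}, whose five constraint qualifications are recalled in Section~\ref{sec:ref}.

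\begin{table}[ht]
\centering
\caption{The smallest attainable order of growth (Theorem~\ref{thm:main}).}\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
 & LICQ & MFCQ or error bound & Abadie or Guignard\\
\midrule
$d=1$ & $4$ & $3$ & $8/3$\\
$d\ge2$ & $4$ & $4$ & $4$\\
\bottomrule
\end{tabular}
\end{table}

Thus the question of \cite{LFF} has a negative answer in all five classes, and \eqref{P2} is optimal under LICQ whenever $d\ge1$. Yet \eqref{P2} can be improved when $d=1$. For example, the cone $\PSD=\{(a,b,\gamma)\mid a,\gamma\ge0,\ b^2\le a\gamma\}$ is exactly the set of triples $(a,\rho w,\gamma)$ with
\[
\rho\ge0,\qquad a\ge\rho^2,\qquad \gamma\ge\rho^3,\qquad \gamma\ge\rho^3+w^2-a\rho .
\]
These constraints satisfy MFCQ at the origin, and the objective $\gamma+a^2$ has cubic growth in the variables $(a,\rho,w,\gamma)$.

Growth has previously been studied for particular changes of variables. Ouyang \cite{Ouyang} computes Kurdyka--\L{}ojasiewicz exponents after componentwise squaring. Ding \cite{Ding} relates quadratic and quartic growth of overparameterized Burer--Monteiro formulations to strict complementarity and singularity degree. Ding and Wright \cite{DW} compare the second order points of a nonlinear semidefinite program with those of its squared-variable formulations. Obstructions valid for all smooth parametrizations were found by Levin, Kileel and Boumal \cite{LKB}, concerning stationary points, and by Li and Fukuda \cite{LF}, concerning LICQ for the exponential cone. We are not aware of earlier work that optimizes the growth order over all reformulations, or that obtains the orders $3$ and $8/3$ in this setting.

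Section~\ref{sec:prel} collects definitions and known facts. Section~\ref{sec:main} states the main theorem and gives a local normal form for \eqref{P1}. The lower bounds are proved in Section~\ref{sec:lower} and matched in Section~\ref{sec:upper}. Section~\ref{sec:fixed} treats reformulations chosen before the objective, without any constraint qualification. Section~\ref{sec:alg} derives convergence rates, and Section~\ref{sec:conc} discusses the scope of the results.

\section{Preliminaries}\label{sec:prel}
We write $\alpha\lesssim\beta$ if $\alpha\le\kappa\beta$ for a positive constant $\kappa$ that does not depend on the points or parameters being varied. The Jacobian of a map $\Gamma$ is denoted by $J\Gamma$.

\subsection{Euclidean Jordan algebras}
Our reference is \cite{FK94}; see also Section~2 of \cite{LFF}. The unit of $\E$ is $e$, and the inner product is $\inner{y}{z}=\tr(y\circ z)$. Every $z\in\E$ can be written as $\sum_i\sigma_ic_i$, where the $c_i$ are mutually orthogonal primitive idempotents of norm one with sum $e$ (a \emph{Jordan frame}). The $\sigma_i$ are the eigenvalues of $z$, and $\rank z$ counts the nonzero ones. The cone $\K$ is self-dual and consists of the elements with nonnegative eigenvalues. Each $z\in\K$ has a square root $\sqrt z\in\K$, which depends continuously on $z$, and $\norm z\le\tr z$. If $\lambda$ has positive eigenvalues, then $\tr z\lesssim\inner\lambda z$ on $\K$. Finally, $\E=\E_1\oplus\dots\oplus\E_\ell$ is a direct sum of simple algebras, which we call \emph{blocks}.

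For an idempotent $c$, let $V(c,\alpha)=\{z\mid c\circ z=\alpha z\}$. The next facts are in Chapters III and IV of \cite{FK94}.

\begin{proposition}\label{prop:jordan}
\begin{enumerate}
\item If $y,z\in\K$, then $\inner yz=0$ is equivalent to $y\circ z=0$.
\item $\E$ is the orthogonal sum of $V(c,1)$, $V(c,1/2)$ and $V(c,0)$. The first and last of these are Euclidean Jordan algebras with $V(c,1)\circ V(c,0)=\{0\}$, and their cones of squares are their intersections with $\K$. Squares of elements of $V(c,1/2)$ lie in $V(c,1)+V(c,0)$. If $c$ is primitive, then $V(c,1)=\R c$.
\item If $c_1,c_2$ are orthogonal primitive idempotents in the same block, there is $w\in V(c_1,1/2)\cap V(c_2,1/2)$ with $w^2=c_1+c_2$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Schur complement, see \cite{GS10}]\label{prop:schur}
Let $c$ be an idempotent and $z=z_1+z_{1/2}+z_0$ with $z_\alpha\in V(c,\alpha)$. Suppose that $z_1$ has positive eigenvalues in the algebra $V(c,1)$, and let $z_1^{-1}$ be its inverse there. Then
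\[
S_c(z):=z_0-2z_{1/2}\circ(z_{1/2}\circ z_1^{-1})+z_{1/2}^2\circ z_1^{-1}
\]
belongs to $V(c,0)$, and $z\in\K$ if and only if $S_c(z)\in\K$.
\end{proposition}

For a primitive idempotent, this criterion can be expressed with ordinary matrices.

\begin{lemma}\label{lem:Q}
Let $c$ be a primitive idempotent, and identify $V(c,1/2)$ with $\R^\nu$ by an orthonormal basis. There is a linear map $Q$ from the symmetric $\nu\times\nu$ matrices to $V(c,0)$ with the following properties.
\begin{enumerate}
\item $\tr Q(B)=\frac12\tr B$, and $Q(B)\in\K$ if $B\succeq0$.
\item For $a\in\R$, $b\in V(c,1/2)$ and $C\in V(c,0)$, we have $ac+b+C\in\K$ if and only if either $a=0$, $b=0$ and $C\in\K$, or $a>0$ and $C-Q(bb^\top)/a\in\K$.
\end{enumerate}
In particular, $ac+b+C\in\K$ implies $C\in\K$ and $\norm b^2\le2a\tr C$.
\end{lemma}
\begin{proof}
The quadratic map $b\mapsto b^2-c\circ b^2$ equals $Q(bb^\top)$ for a unique linear map $Q$. Its value is the orthogonal projection of $b^2$ on $V(c,0)$. This value has nonnegative inner product with all of $\K\cap V(c,0)$, so it belongs to that self-dual cone. Its trace is $\norm b^2-\inner{c\circ b}{b}=\norm b^2/2$. Item $(i)$ follows by linearity.

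Let $z=ac+b+C$. For $a>0$, item $(ii)$ is Proposition~\ref{prop:schur} with $z_1^{-1}=c/a$. If $z\in\K$, then $a=\inner zc\ge0$, and $a=0$ forces $c\circ z=0$, that is, $z=C$.
\end{proof}

\subsection{The Karush--Kuhn--Tucker conditions}
Let $\Omega$ be the feasible set of \eqref{P1}. We call $(x^*,\mu,\lambda)$ a \emph{KKT triple} if
\[
x^*\in\Omega,\quad \nabla f(x^*)=Jh(x^*)^*\mu+Jg(x^*)^*\lambda,\quad \lambda\in\K,\quad \inner{\lambda}{g(x^*)}=0 .
\]
Let $c^*$ be the sum of the idempotents associated with the positive eigenvalues of $g(x^*)$. We put
\[
\E^0=V(c^*,0),\quad \K^0=\K\cap\E^0,\quad \E_j^0=\E_j\cap\E^0,\quad \K_j^0=\K\cap\E_j^0,
\]
and we let $\Pi$ be the orthogonal projection on $\E^0$. Complementarity gives $\lambda=\lambda_1+\dots+\lambda_\ell$ with $\lambda_j\in\K_j^0$. The point $x^*$ is \emph{nondegenerate} if
\[
v\mapsto\big(Jh(x^*)v,\ \Pi Jg(x^*)v\big)
\]
maps $\R^n$ onto $\R^m\times\E^0$. This is the usual notion (see Section~5 of \cite{LFF}), and it makes the multipliers unique. Except in Section~\ref{sec:fixed}, the following is in force.

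\begin{assumption}\label{ass}
$(x^*,\mu,\lambda)$ is a KKT triple, $x^*$ is nondegenerate, and $\norm{x-x^*}^2\lesssim f(x)-f(x^*)$ for $x\in\Omega$ near $x^*$.
\end{assumption}

\begin{definition}\label{def:defect}
Let $r_j$ be the rank of $\E_j^0$, that is, the number of zero eigenvalues of $g(x^*)$ in the $j$th block. Let $d_j=r_j-\rank\lambda_j$. The \emph{defect} is
\[
d=\max\{d_j\mid r_j\ge2\},
\]
with $d=0$ if no block has $r_j\ge2$.
\end{definition}
Strict complementarity means that every $d_j$ is zero. Blocks with $r_j=1$ are left out of $d$ because each of them is locally a single smooth inequality. For a second order cone block of dimension at least three, $r_j=2$ means that the constraint is at the vertex. Then $d_j=1$ if $\lambda_j$ is a nonzero boundary point, and $d_j=2$ if $\lambda_j=0$.

\subsection{Reformulations and constraint qualifications}\label{sec:ref}
Let $\pi,H,G$ be $C^2$ maps from an open subset of $\R^N$ to $\R^n$, $\R^{m_1}$ and $\R^{m_2}$, respectively. Consider
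\begin{equation}\label{P3}\tag{P3}
\begin{array}{ll}
\underset{u}{\mbox{minimize}} & f(\pi(u))\\
\mbox{subject to} & H(u)=0,\quad G(u)\ge0 .
\end{array}
\end{equation}
We denote its feasible set by $M$ and write $\Phi(u)=f(\pi(u))-f(x^*)$.

\begin{definition}\label{def:ref}
Let $u^*\in M$ and $\pi(u^*)=x^*$. Problem \eqref{P3} is a \emph{reformulation} of \eqref{P1} at $(x^*,u^*)$ if, for every sufficiently small neighborhood $U$ of $u^*$, the set $\pi(M\cap U)$ is contained in $\Omega$ and is a neighborhood of $x^*$ relative to $\Omega$. It has \emph{growth of order} $p>0$ if
\[
\norm{u-u^*}^p\lesssim\Phi(u)\qquad\text{for $u\in M$ near $u^*$.}
\]
\end{definition}
The neighborhood requirement is the openness condition of \cite{LKB}. It ensures that local optimality of $u^*$ implies local optimality of $x^*$. Without it, $u^*$ could simply be an isolated point of $M$.

When $u^*$ is fixed, we translate it to the origin and discard the inactive inequalities, so that $G(0)=0$. Let $T_M(u)$ be the Bouligand tangent cone of $M$ at $u$, and let
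\[
L=\{v\mid JH(0)v=0,\ JG(0)v\ge0\}.
\]
We use five constraint qualifications at $u^*=0$.
\begin{itemize}
\item \emph{LICQ}: the rows of $JH(0)$ and $JG(0)$, taken together, are linearly independent.
\item \emph{MFCQ}: $JH(0)$ is surjective, and $JH(0)v=0$, $JG(0)v>0$ for some $v$.
\item \emph{Error bound}: $\dist(u,M)\lesssim\norm{H(u)}+\norm{\min(G(u),0)}$ near $0$.
\item \emph{Abadie}: $L=T_M(0)$.
\item \emph{Guignard}: $L$ is the closed convex hull of $T_M(0)$.
\end{itemize}
It is well known that each implies the next. Also, the classical SOSC implies growth of order $2$, and the converse holds under LICQ; see \cite{BS00}.

We will often use Hoffman's bound \cite{Hoffman}. It says that the distance from a point to the solution set of a consistent finite linear system is at most a constant times the violation of the system at that point. The constant depends on the coefficient matrix, but not on the right-hand side. In particular, without any constraint qualification,
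\begin{equation}\label{eq:hoff}
\dist(u,L)\lesssim\norm u^2\qquad\text{for $u\in M$ near $0$.}
\end{equation}

\section{The best order of growth}\label{sec:main}
The main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item If $d=0$, there is a reformulation that satisfies LICQ and has growth of order $2$.
\item If $d\ge1$, fix one of the five constraint qualifications and let $p$ be the corresponding entry of Table~\ref{tab}. Some reformulation satisfying that qualification has growth of order $p$, and none has growth of smaller order.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under Assumption~\ref{ass}, a reformulation satisfying Guignard's condition and the classical SOSC exists if and only if $d=0$.
\end{corollary}

Some restriction such as Guignard's condition is needed here. Indeed, $g(x)\in\K$ holds exactly when the elementary symmetric functions of the eigenvalues of $g(x)$ are nonnegative, and these are $C^2$ functions of $x$. Append the locally redundant constraint $f(x)-f(x^*)\ge\kappa\norm{x-x^*}^2$, with $\kappa>0$ small. The SOSC then holds with multiplier one on this constraint and zero on the others, but only because the conclusion was written into the problem.

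The proof of Theorem~\ref{thm:main} is completed in Section~\ref{sec:upper}. Its first step is a version of the standard reduction technique for conic constraints \cite[Section 3.4.4]{BS00}. Let $S=S_{c^*}$, which is smooth near $g(x^*)$, and let $n'=n-m-\dim\E^0$.

\begin{lemma}\label{lem:normal}
There is an affine map $\xi\colon\R^n\to\R^{n'}$, independent of $f$, such that $\Theta=(\xi,h,S\circ g)$ is a $C^2$ diffeomorphism from a neighborhood of $x^*$ onto a neighborhood of $\Theta(x^*)=0$. For $\zeta=(\xi,z)\in\R^{n'}\times\E^0$ near $0$, put
\[
\chi(\zeta)=\Theta^{-1}(\xi,0,z),\quad F(\zeta)=f(\chi(\zeta))-f(x^*),\quad \varphi(\zeta)=\inner\lambda z+\norm\zeta^2 .
\]
Then the following hold.
\begin{enumerate}
\item Near $x^*$, the set $\Omega$ consists of the points $\chi(\xi,z)$ with $z\in\K^0$.
\item $\nabla F(0)=(0,\lambda)$.
\item $\varphi\lesssim F\lesssim\varphi$ on $\R^{n'}\times\K^0$ near $0$.
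\end{enumerate}
Quadratic growth is needed only for $(iii)$.
\end{lemma}
\begin{proof}
The difference $S(z)-\Pi z$ is quadratic in $z_{1/2}$, and this component vanishes at $g(x^*)$. Hence $S(g(x^*))=0$ and $JS(g(x^*))=\Pi$. By nondegeneracy, $(h,S\circ g)$ is a submersion at $x^*$, so it can be completed to $\Theta$. Item $(i)$ follows from Proposition~\ref{prop:schur}.

Differentiating $h(\chi(\zeta))=0$ and $S(g(\chi(\zeta)))=z$ shows that $v=J\chi(0)\zeta$ satisfies $Jh(x^*)v=0$ and $\Pi Jg(x^*)v=z$. Since $\lambda\in\E^0$, the KKT equation gives $\inner{\nabla f(x^*)}{v}=\inner\lambda z$, which is $(ii)$.

Consequently, $F(\zeta)=\inner\lambda z+O(\norm\zeta^2)$, and $F\lesssim\varphi$. Quadratic growth and the Lipschitz continuity of $\Theta$ give $\norm\zeta^2\lesssim F(\zeta)$. The expansion then yields $\inner\lambda z\lesssim F(\zeta)$ as well.
\end{proof}

\section{Lower bounds}\label{sec:lower}
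All the obstructions are already present in the cone $\PSD$. In the next two lemmas, $X=(X_1,X_2,X_3)$ is a $C^2$ map with $X(0)=0$ and $X(u)\in\PSD$ for $u\in M$ near $0$. We write $A=JX(0)$ and denote its rows by $A_1,A_2,A_3$.

\begin{lemma}\label{lem:guignard}
Suppose that Guignard's condition holds. There is $\theta\in(0,1]$ such that, for all $u\in M$ near $0$ and $t>0$,
\begin{enumerate}
\item $X(u)=t(1,\theta,\theta^2)$ implies $t^{1/2}\lesssim\norm u$;
\item $X(u)=(t,t^{3/2},t^2)$ implies $t^{3/4}\lesssim\norm u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\PSD$ is a closed cone, $A$ maps $T_M(0)$ into $\PSD$. By convexity and Guignard's condition, the polyhedral cone $P=AL$ is contained in $\PSD$. By \eqref{eq:hoff},
\begin{equation}\label{eq:distP}
\dist(X(u),P)\lesssim\norm u^2 .
\end{equation}
The vectors $(1,\theta,\theta^2)$ span distinct extreme rays of $\PSD$. Any of these rays that lies in $P$ is extreme in $P$, so only finitely many do. Choosing $\theta$ with $(1,\theta,\theta^2)\notin P$, we obtain $(i)$ from \eqref{eq:distP}.

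A vector of $\PSD$ with zero third entry has zero second entry. As $P$ is finitely generated, there is $\kappa$ with $b\le\kappa\gamma$ for all $(a,b,\gamma)\in P$. In case $(ii)$, \eqref{eq:distP} thus gives $t^{3/2}-\kappa t^2\lesssim\norm u^2$. This proves $(ii)$, because $t=X_1(u)$ is small.
\end{proof}

Stronger qualifications allow us to move inside $M$. If $u$ is too short, we will find a feasible point at which $X_1$ has almost disappeared, while $X_2$ has hardly changed and $X_3$ is still small. This is incompatible with $X_2^2\le X_1X_3$.

\begin{lemma}\label{lem:move}
Consider the points $u\in M$ near $0$ with $X(u)=(t,t^{3/2},t^2)$ for some $t>0$.
\begin{enumerate}
\item If the error bound holds, then $t^{2/3}\lesssim\norm u$.
\item If LICQ holds, then $t^{1/2}\lesssim\norm u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta=\norm u$. We have $t\le1$, and Lipschitz continuity and Lemma~\ref{lem:guignard} give
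\begin{equation}\label{eq:apriori}
t\lesssim\delta,\qquad t^{3/2}\lesssim\delta^2 .
\end{equation}
We may assume that $\delta\le\epsilon t^{1/2}$, where $\epsilon\in(0,1]$ is a constant to be chosen, since otherwise both conclusions hold. The constants in the estimates below do not depend on $\epsilon$.

Consider the polyhedron
\[
D=\{v\mid JH(0)v=0,\ \ 0\le JG(0)v\le G(u),\ \ A_2v=A_3v=0\}.
\]
It contains $0$, and only its right-hand side depends on $u$. By Taylor's formula and \eqref{eq:apriori}, the point $v=u$ violates its constraints by $O(\delta^2)$. Hoffman's bound gives $v'\in D$ with $\norm{v'-u}\lesssim\delta^2$. Therefore,
\[
\tau:=A_1v'=t+O(\delta^2),\qquad|\tau|\lesssim t .
\]
Now add the equation $A_1v=\tau$ to the system defining $D$. The new system is solved by $v'$, and the origin violates it by $|\tau|$. A second application of Hoffman's bound gives
\[
v\in D,\qquad A_1v=\tau,\qquad\norm v\lesssim t .
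\]
The segment from $u$ to $u-v$ stays within $O(\delta)$ of the origin. Hence
\begin{equation}\label{eq:step}
\Gamma(u-v)=\Gamma(u)-J\Gamma(0)v+O(\delta t)\qquad\text{for }\Gamma=H,G,X .
\end{equation}

\fbox{$(i)$} By \eqref{eq:step} and $v\in D$, the point $u-v$ violates the constraints of \eqref{P3} by $O(\delta t)$. The error bound provides $\hat u\in M$ with $\norm{\hat u-(u-v)}\lesssim\delta t$. Using \eqref{eq:step} and $t\lesssim\delta$, we get
\begin{equation}\label{eq:three}
X_1(\hat u)=O(\delta^2),\qquad X_2(\hat u)=t^{3/2}+O(\delta t),\qquad X_3(\hat u)=O(\delta t).
\end{equation}
Since $\delta t\le\epsilon t^{3/2}$, we can choose $\epsilon$ so that $X_2(\hat u)\ge t^{3/2}/2$. Then $X(\hat u)\in\PSD$ gives $t^3\lesssim\delta^3t$, as required.

\fbox{$(ii)$} Under LICQ, the components of $H$ and $G$ are part of a $C^2$ coordinate system at $0$. Passing to it changes norms by bounded factors, so we may assume from the start that $H$ and $G$ are linear. Then both $u-v$ and $u+v$ belong to $M$. We take $\hat u=u-v$ in \eqref{eq:three}. As $X_3(u+v)\ge0$, the last estimate there improves to
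\[
X_3(\hat u)\le X_3(u-v)+X_3(u+v)=2X_3(u)+O(\norm v^2)=O(t^2).
\]
This time $X(\hat u)\in\PSD$ gives $t^3\lesssim\delta^2t^2$.
\end{proof}

We now transfer these estimates to \eqref{P1}.

\begin{proposition}\label{prop:lower}
Let $d\ge1$. Consider a reformulation satisfying one of the five constraint qualifications, and let $p$ be the corresponding entry of Table~\ref{tab}. There is $\kappa$ such that every neighborhood of $u^*$ contains a point $u\in M\setminus\{u^*\}$ with $\Phi(u)\le\kappa\norm{u-u^*}^p$.
\end{proposition}
\begin{proof}
Take a block with $r_j\ge2$ and $d_j=d$. In a Jordan frame of $\E_j^0$ for $\lambda_j$, let $c_1,c_2$ correspond to the two smallest eigenvalues, in increasing order. Then $\lambda\circ c_1=0$, and also $\lambda\circ c_2=0$ if $d\ge2$. Let $w$ be as in item $(iii)$ of Proposition~\ref{prop:jordan}. We have $w\in V(c_1+c_2,1)\subseteq\E^0$, $\norm w^2=2$ and $\inner\lambda w=2\inner{\lambda\circ c_1}{w}=0$.

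For $\theta\in\R$, the element
\begin{equation}\label{eq:q}
q_\theta=c_1+\theta w+\theta^2c_2
\end{equation}
satisfies $q_\theta^2=(1+\theta^2)q_\theta$, so it lies in $\K^0$. Put $Y(u)=S(g(\pi(u)))$ and
\[
X(u)=\big(\inner{Y(u)}{c_1},\ \tfrac12\inner{Y(u)}{w},\ \inner{Y(u)}{c_2}\big).
\]
For $u\in M$ near $u^*=0$, we have $X_1+2\theta X_2+\theta^2X_3=\inner{Y}{q_\theta}\ge0$ for every $\theta$. Thus $X(u)\in\PSD$, and the two lemmas apply.

Let $U$ be any small neighborhood of $0$. By Definition~\ref{def:ref}, for all small $t>0$ and all $\theta\in(0,1]$, the feasible point $\chi(0,tq_\theta)$ has a preimage $u\in M\cap U$. By Lemma~\ref{lem:normal},
\[
X(u)=t(1,\theta,\theta^2),\qquad\Phi(u)\lesssim t\theta^2\inner{\lambda}{c_2}+t^2 .
\]
If $d\ge2$, we take $\theta$ from Lemma~\ref{lem:guignard} and obtain $\Phi(u)\lesssim t^2\lesssim\norm u^4$. If $d=1$, we take $\theta=t^{1/2}$, so that again $\Phi(u)\lesssim t^2$. Lemmas~\ref{lem:guignard} and \ref{lem:move} bound $t^2$ by a multiple of $\norm u^{8/3}$, $\norm u^3$ or $\norm u^4$, under Guignard's condition, the error bound or LICQ, respectively. None of the constants depends on $U$.
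\end{proof}

\section{Reformulations attaining the bounds}\label{sec:upper}
We begin with the squared slack formulation.

\begin{proposition}\label{prop:P2}
Let $y^*=\sqrt{g(x^*)}$ and $u^*=(x^*,y^*)$. Problem \eqref{P2} is a reformulation at $(x^*,u^*)$ that satisfies LICQ and has growth of order $4$.
\end{proposition}
\begin{proof}
Definition~\ref{def:ref} holds by continuity of the square root. Section~5 of \cite{LFF} shows that LICQ holds and that the kernel of $\Delta\mapsto y^*\circ\Delta$ is $\E^0$. Let $(x,y^*+\Delta)$ be feasible and close to $u^*$. Then
\[
g(x)-g(x^*)=2y^*\circ\Delta+\Delta^2 .
\]
It follows that $\norm{\Delta-\Pi\Delta}\lesssim\norm{x-x^*}+\norm\Delta^2$. Taking the inner product with $e-c^*$, we also get $\norm{\Pi\Delta}^2\le\inner{(e-c^*)\circ\Delta}{\Delta}\lesssim\norm{x-x^*}$. Hence $\norm\Delta^4\lesssim\norm{x-x^*}^2\lesssim f(x)-f(x^*)$.
\end{proof}

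The other reformulations are built one block at a time. Put $\varphi_j(z)=\inner{\lambda_j}{z}+\norm z^2$. A \emph{model of order $p$} for the $j$th block consists of a set $M_j\ni0$ defined by polynomial inequalities and a polynomial map $Z_j$ such that $Z_j(0)=0$, $Z_j(M_j)=\K_j^0$ and
\begin{equation}\label{eq:model}
\norm\omega^p\lesssim\varphi_j(Z_j(\omega))\qquad\text{for all $\omega\in M_j$ with $\norm{Z_j(\omega)}\le1$.}
\end{equation}
Two models are immediate. If $r_j=1$, then $\K_j^0=\R_+c$, and the \emph{linear model} $Z_j(a)=ac$, $a\ge0$, has order $2$. For any block, the \emph{squared model} is $Z_j(y)=y^2$ with $y\in\E_j^0$ unconstrained. Since $\norm y^2=\tr y^2$, it has order $4$, and it has order $2$ if $d_j=0$.

\subsection{Blocks with defect one}
Suppose that $r_j\ge2$ and $d_j=1$. In this subsection we work inside the algebra $\E_j^0$. Let $c$ be the primitive idempotent associated with the zero eigenvalue of $\lambda_j$, and let $Q$ and $\nu\ge1$ be as in Lemma~\ref{lem:Q}. Both of our models use the variables
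\[
\omega=(a,\rho,s,v,w,y)\in\R\times\R\times\R\times\R^\nu\times\R^\nu\times V(c,0)
\]
and the map
\begin{equation}\label{eq:Z}
Z_j(\omega)=ac+b+C,\qquad b=\rho w,\qquad C=Q(vv^\top+\nu sI)+y^2 .
\end{equation}
The element $\lambda_j$ has positive eigenvalues in $V(c,0)$. So, if $s\ge0$, then $\tr C\lesssim\inner{\lambda_j}{C}=\inner{\lambda_j}{Z_j(\omega)}$, and consequently
\begin{equation}\label{eq:easy}
a^2+s+\norm v^2+\norm y^2\lesssim a^2+\tr C\lesssim\varphi_j(Z_j(\omega)).
\end{equation}
Only $\rho$ and $w$ remain to be controlled. We use an elementary estimate, in which
\[
|q\wedge v|^2:=\sum_{i<l}(q_iv_l-q_lv_i)^2=\norm q^2\norm v^2-\inner qv^2 .
\]

\begin{lemma}\label{lem:wedge}
Let $q,v\in\R^\nu$ and $\beta=\norm q^2-\norm v^2$. Then $qq^\top-vv^\top\preceq\big(\max(\beta,0)+|q\wedge v|\big)I$.
\end{lemma}
\begin{proof}
Every nonzero eigenvalue of $qq^\top-vv^\top$ is an eigenvalue of the $2\times2$ matrix $[q,\,-v]^\top[q,\,v]$. This matrix has trace $\beta$ and determinant $-|q\wedge v|^2$. Its largest eigenvalue is $\beta/2+(\beta^2/4+|q\wedge v|^2)^{1/2}\le\max(\beta,0)+|q\wedge v|$.
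\end{proof}

\begin{proposition}\label{prop:cubic}
Let $M_j$ be defined by
\begin{align}
&\rho\ge0,\qquad a\ge\rho^2,\label{eq:c1}\\
&s\ge\rho^3-\norm v^2,\label{eq:c2}\\
&s\ge\rho^3-\norm v^2+\norm w^2-a\rho,\label{eq:c3}\\
&s\ge v_iw_l-v_lw_i\qquad(1\le i,l\le\nu).\label{eq:c4}
\end{align}
Together with \eqref{eq:Z}, this is a model of order $3$, and MFCQ holds at $0$.
\end{proposition}
\begin{proof}
At the origin, the gradient of each constraint is the unit vector of one of the variables $\rho,a,s$. Thus MFCQ holds.

We first show that $Z_j(M_j)\subseteq\K_j^0$. Taking $i=l$ in \eqref{eq:c4} gives $s\ge0$, so $C\in\K$. If $\rho=0$, then $b=0$ and $a\ge0$, and we are done. Otherwise, let $\theta=\rho^2/a\in(0,1]$ and $q=b/\sqrt a=\sqrt\theta\,w$. Since $\theta a\rho=\rho^3$, a convex combination of \eqref{eq:c2} and \eqref{eq:c3} gives
\[
\norm q^2-\norm v^2=\rho^3-\norm v^2+\theta(\norm w^2-a\rho)\le s .
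\]
By \eqref{eq:c4}, $|q\wedge v|\le|w\wedge v|\le(\nu-1)s$. Lemma~\ref{lem:wedge} yields $bb^\top/a\preceq vv^\top+\nu sI$, so $Z_j(\omega)\in\K_j^0$ by Lemma~\ref{lem:Q}.

Conversely, let $ac+b+C\in\K_j^0$. If $b=0$, take $\omega=(a,0,0,0,0,\sqrt C)$. If $b\ne0$, then $a>0$, and we set
\begin{equation}\label{eq:lift}
s=0,\qquad v=b/\sqrt a,\qquad y=\sqrt{C-Q(vv^\top)},\qquad w=b/\rho,
\end{equation}
with $\rho=\min(\sqrt a,\norm v^{2/3})$. Conditions \eqref{eq:c1} and \eqref{eq:c2} hold by the choice of $\rho$, and \eqref{eq:c4} holds because $v$ and $w$ are parallel. The right-hand side of \eqref{eq:c3} equals $(\norm v^2-\rho^3)(a/\rho^2-1)$, and one of these two factors is zero. So $\omega\in M_j$, and its image is $ac+b+C$.

Finally, let $\omega\in M_j$ with $\norm{Z_j(\omega)}\le1$, and write $\phi=\varphi_j(Z_j(\omega))$. From \eqref{eq:easy} and \eqref{eq:c2}, we get $\rho\lesssim\phi^{1/3}$. Then \eqref{eq:c3} gives $\norm w^2\le s+\norm v^2+a\rho\lesssim\phi^{5/6}$. As $\phi$ is bounded, every component of $\omega$ is $O(\phi^{1/3})$.
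\end{proof}

\begin{proposition}\label{prop:abadie}
Let $M_j$ be defined by
\begin{align}
&a\ge0,\qquad s\ge0,\label{eq:a1}\\
&-as\le\rho^2w_iw_l-av_iv_l\le as\qquad(1\le i,l\le\nu),\label{eq:a2}\\
&(\rho^2+\norm w^2)^4\le16(a^2+s+\norm v^2)^3 .\label{eq:a3}
\end{align}
Together with \eqref{eq:Z}, this is a model of order $8/3$. Moreover, the directions $\omega$ such that $t\omega\in M_j$ for all small $t>0$ are dense in the linearized cone at $0$. In particular, Abadie's condition holds at $0$.
\end{proposition}
\begin{proof}
The constraints \eqref{eq:a2} and \eqref{eq:a3} have zero gradient at $0$, so the linearized cone is given by \eqref{eq:a1}. Let $\omega$ have $a,s>0$. At $t\omega$, the middle term of \eqref{eq:a2} is $O(t^3)$, while the bounds are $\pm t^2as$. The left-hand side of \eqref{eq:a3} is $O(t^8)$, while the right-hand side is at least $16t^3s^3$. Hence $t\omega\in M_j$ for small $t>0$.

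Let $\omega\in M_j$. If $a=0$, then \eqref{eq:a2} gives $b=0$. If $a>0$, the entries of $bb^\top/a-vv^\top$ have absolute value at most $s$, so $bb^\top/a\preceq vv^\top+\nu sI$. In both cases, $Z_j(\omega)\in\K_j^0$ by Lemma~\ref{lem:Q}.

For surjectivity, we treat $b=0$ as before. For $b\ne0$, we use \eqref{eq:lift} with $\rho=\norm b^{1/2}$. The middle term of \eqref{eq:a2} is then zero, and
\[
(\rho^2+\norm w^2)^4=16\norm b^4=16a^2\norm v^4\le16(a^2+\norm v^2)^3 .
\]
Lastly, \eqref{eq:easy} and \eqref{eq:a3} give $|\rho|+\norm w\lesssim\varphi_j(Z_j(\omega))^{3/8}$, and \eqref{eq:model} follows with $p=8/3$.
\end{proof}

\subsection{Combining the blocks}
Given a model for each block with $r_j\ge1$, consider
\begin{equation}\label{P4}\tag{P4}
\begin{array}{ll}
\underset{x,\omega}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & h(x)=0,\quad S(g(x))=\sum_jZ_j(\omega_j),\quad\omega_j\in M_j,
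\end{array}
\end{equation}
with $x$ near $x^*$. Here $u=(x,\omega)$, $\pi(u)=x$ and $u^*=(x^*,0)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:lower} excludes orders smaller than those in Table~\ref{tab}. It remains to construct the reformulations.

By Proposition~\ref{prop:schur}, feasible points of \eqref{P4} project into $\Omega$. If $x\in\Omega$ tends to $x^*$, then $S(g(x))\in\K^0$ tends to $0$. Its components have preimages $\omega_j\in M_j$, and these tend to $0$ by \eqref{eq:model}. Thus \eqref{P4} is a reformulation.

By Lemma~\ref{lem:normal}, the map
\begin{equation}\label{eq:coord}
(x,\omega)\mapsto\Big(\xi(x),\ h(x),\ S(g(x))-\sum_jZ_j(\omega_j),\ \omega\Big)
\end{equation}
is a local $C^2$ diffeomorphism, so it preserves growth orders and the constraint qualifications. In these coordinates the equality constraints are coordinate functions. The feasible set becomes $\R^{n'}\times\prod_jM_j$, and on it $\Phi=F(\xi,\sum_jZ_j(\omega_j))$. If every model has order at most $p$, where $p\ge2$, then near the origin
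\[
\norm{(\xi,\omega)}^p\lesssim\norm\xi^2+\sum_j\varphi_j(Z_j(\omega_j))=\varphi\Big(\xi,\sum_jZ_j(\omega_j)\Big)\lesssim\Phi .
\]

Use the linear model when $r_j=1$ and the squared model when $r_j\ge2$. Then LICQ holds, with order $2$ if $d=0$ and order $4$ in general. If $d=1$, replace the squared model by that of Proposition~\ref{prop:cubic} in every block with $r_j\ge2$ and $d_j=1$. This gives MFCQ and order $3$. Using Proposition~\ref{prop:abadie} instead gives order $8/3$. The density property in that proposition also holds for the linear and squared models, and it passes to products, so Abadie's condition holds.
\end{proof}

\section{Reformulations that do not depend on the objective}\label{sec:fixed}
The constraints of \eqref{P2} serve every objective, whereas \eqref{eq:Z} uses the idempotent $c$ determined by the multiplier. We now show that constraints fixed in advance can beat the order $4$ only for exceptional multipliers. No constraint qualification is imposed on \eqref{P3}.

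\begin{theorem}\label{thm:fixed}
Fix $h,g$, a nondegenerate point $x^*\in\Omega$ and $C^2$ maps $\pi,H,G$. There is a countable family $\mathcal F$ of subsets of $\K^0$ with the following property. Let $f$ be any $C^2$ objective with a KKT triple $(x^*,\mu,\lambda)$. Suppose that, for some KKT point $u^*$ of \eqref{P3}, this problem is a reformulation at $(x^*,u^*)$ with growth of order $p<4$. Then $\K^0\cap\lambda^\perp\in\mathcal F$.
\end{theorem}
\begin{proof}
Growth implies that $u^*$ is an isolated point of $M\cap\pi^{-1}(x^*)$. This set has at most countably many isolated points. It therefore suffices to show that each of them allows only finitely many sets $\K^0\cap\lambda^\perp$.

Fix such a point, translate it to $0$, and define
\[
P=\{z\in\E^0\mid J\chi(0)(0,z)\in J\pi(0)L\}.
\]
This polyhedral cone does not depend on $f$. The KKT conditions of \eqref{P3} imply that $\nabla f(x^*)$ is nonnegative on $J\pi(0)L$. By item $(ii)$ of Lemma~\ref{lem:normal}, $\lambda$ is nonnegative on $P$, so $P\cap\lambda^\perp$ is a face of $P$.

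Let $z\in\K^0\cap\lambda^\perp$ and $x_t=\chi(0,tz)$. Then $f(x_t)-f(x^*)=O(t^2)$. By Definition~\ref{def:ref}, for small $t>0$ the point $x_t$ has a preimage $u_t\in M$ with $\norm{u_t}^2\lesssim t^{4/p}=o(t)$. From \eqref{eq:hoff}, we get
\[
\dist\big(x_t-x^*,\,J\pi(0)L\big)=o(t).
\]
Dividing by $t$ and letting $t\to0$ shows that $z\in P$. Hence $\K^0\cap\lambda^\perp=\K^0\cap(P\cap\lambda^\perp)$. Since $P$ has finitely many faces, the proof is complete.
\end{proof}

For example, suppose that $\K$ is not polyhedral, so that some block has rank at least two. By \eqref{eq:q}, there are uncountably many primitive idempotents $c$. For each of them, consider minimizing $\inner{e-c}{x}+\norm x^2$ over $x\in\K$. Assumption~\ref{ass} holds at $x^*=0$, with $\K^0\cap\lambda^\perp=\R_+c$. Fixed maps $\pi,H,G$ can give a reformulation with a KKT point of order below $4$ for only countably many of these strongly convex problems. In this sense, Proposition~\ref{prop:P2} is the best guarantee that an objective-independent reformulation can offer.

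\section{The projected gradient method and its convergence}\label{sec:alg}
The order of growth involves distances in the lifted variables. We show here that it also governs how fast the original objective decreases under a simple method.

Consider a reformulation in which $u^*=0$ is a strict local minimizer. Choose a closed ball $B$ around $0$ such that $M\cap B$ is compact, $\Phi>0$ on $(M\cap B)\setminus\{0\}$, and $\nabla\Phi$ has a Lipschitz constant $\Lambda>0$ on $B$. Fix $\alpha\in(0,1/\Lambda)$, and fix $\epsilon>0$ such that $W=\{u\in M\cap B\mid\Phi(u)\le\epsilon\}$ lies in the interior of $B$. Starting from $u_0\in W$, the method takes
\begin{equation}\label{eq:pg}
u_{k+1}\in\operatorname*{argmin}_{u\in M\cap B}\norm{u-u_k+\alpha\nabla\Phi(u_k)}^2 .
\end{equation}
Comparing with $u=u_k$ and using the descent lemma, we get
\begin{equation}\label{eq:dec}
\frac{1-\alpha\Lambda}{2\alpha}\norm{u_{k+1}-u_k}^2\le\Phi(u_k)-\Phi(u_{k+1}).
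\end{equation}
In particular, the iterates stay in $W$. Let $\gap(k)$ be the supremum of $f(\pi(u_k))-f(x^*)$ over all such sequences.

\begin{proposition}\label{prop:rate}
Suppose that Assumption~\ref{ass} holds and $d\ge1$. Fix one of the five constraint qualifications, let $p$ be the corresponding entry of Table~\ref{tab}, and put $\sigma=p/(p-2)$. Thus $\sigma=2,3,4$ for $p=4,3,8/3$, respectively.
\begin{enumerate}
\item For every reformulation that satisfies the qualification and has $u^*$ as a strict local minimizer, $\limsup_{k\to\infty}k^\sigma\gap(k)>0$.
\item For the reformulation \eqref{P4} of order $p$ in the proof of Theorem~\ref{thm:main}, and $B$ small enough, $\gap(k)=O(k^{-\sigma})$.
\end{enumerate}
\end{proposition}

For item $(ii)$ we need descent directions. They come from a scaling symmetry of the models.

\begin{lemma}\label{lem:descent}
Consider one of the reformulations \eqref{P4} in the proof of Theorem~\ref{thm:main}. For every $u\in M$ near $u^*$, there is $\dot u\in T_M(u)$ with $\norm{\dot u}\lesssim\norm{u-u^*}$ and $\Phi(u)\lesssim-\inner{\nabla\Phi(u)}{\dot u}$.
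\end{lemma}
\begin{proof}
We work in the coordinates \eqref{eq:coord}. Give weight $1$ to $\xi$ and to the variables of the linear models, and weight $1/2$ to the variables of the squared models. Give $(a,\rho,s,v,w,y)$ the weights
\[
\big(1,\tfrac12,\tfrac32,\tfrac34,\tfrac34,\tfrac34\big)\qquad\text{and}\qquad\big(1,\tfrac34,2,1,\tfrac34,1\big)
\]
in Propositions~\ref{prop:cubic} and \ref{prop:abadie}, respectively. Every constraint is homogeneous for these weights. So, multiplying each variable by $t$ raised to its weight gives a feasible curve $u(t)$, $0<t\le1$. Let $\dot u=-u'(1)$. This is a tangent vector of norm $O(\norm{u-u^*})$.

Put $\zeta=(\xi,\sum_jZ_j(\omega_j))$ and $\phi=\varphi(\zeta)$. Along the curve, the derivative of $\zeta$ at $t=1$ is $\zeta+(0,\eta)$, where
\[
\eta=\beta\sum_j(b_j+2C_j).
\]
The sum is over the blocks that use \eqref{eq:Z}, and $\beta$ equals $1/4$ or $1/2$, according to the model. By \eqref{eq:easy} and Lemma~\ref{lem:Q}, $\norm{C_j}\lesssim\phi$ and $\norm{b_j}^2\le2a_j\tr C_j\lesssim\phi^{3/2}$. Moreover, $\inner\lambda\eta\ge0$ and $\nabla F(\zeta)=(0,\lambda)+O(\phi^{1/2})$. Therefore,
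\[
-\inner{\nabla F(\zeta)}{(0,\eta)}\lesssim\phi^{5/4}.
\]
On the other hand, Taylor's formula and Lemma~\ref{lem:normal} give
\[
\inner{\nabla F(\zeta)}{\zeta}=\tfrac12F(2\zeta)+o(\norm\zeta^2)\gtrsim\phi .
\]
Thus $-\inner{\nabla\Phi(u)}{\dot u}=\inner{\nabla F(\zeta)}{\zeta+(0,\eta)}\gtrsim\phi\gtrsim\Phi(u)$ for $u$ near $u^*$.
\end{proof}

In particular, these reformulations have no other local minimizer near $u^*$. Combined with growth of order $p$, the lemma gives a Kurdyka--\L{}ojasiewicz inequality with exponent $1-1/p$. The proof of item $(ii)$ below is the usual argument based on such an inequality; see \cite{AB09}.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
\fbox{$(i)$} Suppose that $\gap(k)=o(k^{-\sigma})$. By Proposition~\ref{prop:lower}, there are starting points with $\delta=\norm{u_0}>0$ arbitrarily small and $\Phi(u_0)\lesssim\delta^p$. Since $\Phi(u_k)\to0$, compactness gives $u_k\to0$. By \eqref{eq:dec} and the Cauchy--Schwarz inequality, $\norm{u_l-u_k}^2\lesssim(l-k)\Phi(u_k)$ for $l>k$. Splitting the sequence at the indices $K,2K,4K,\dots$, we obtain
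\[
\delta\lesssim\sqrt{K\delta^p}+\sum_{i\ge0}\sqrt{2^iK\gap(2^iK)}=\sqrt{K\delta^p}+o\big(K^{-1/(p-2)}\big),
\]
because $(\sigma-1)/2=1/(p-2)$. Take $K=\lceil\eta\delta^{2-p}\rceil$ with $\eta>0$ fixed, divide by $\delta$, and let $\delta\to0$. This gives $1\lesssim\sqrt\eta$ with a constant independent of $\eta$, which is false for small $\eta$.

\fbox{$(ii)$} Let $\dot u$ be the direction of Lemma~\ref{lem:descent} at $u_{k+1}$. Since $u_{k+1}$ is interior to $B$, optimality in \eqref{eq:pg} gives $\inner{u_{k+1}-u_k+\alpha\nabla\Phi(u_k)}{\dot u}\ge0$. Writing $\Phi_k=\Phi(u_k)$, we deduce
\[
\Phi_{k+1}\lesssim-\inner{\nabla\Phi(u_{k+1})}{\dot u}\le(\alpha^{-1}+\Lambda)\norm{u_{k+1}-u_k}\norm{\dot u}.
\]
Growth of order $p$ gives $\norm{\dot u}\lesssim\Phi_{k+1}^{1/p}$. With \eqref{eq:dec} and $2-2/p=1+1/\sigma$, it follows that
\[
\Phi_{k+1}^{1+1/\sigma}\lesssim\Phi_k-\Phi_{k+1}.
\]
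Hence, for $0<\theta\le\epsilon$, only $O(\theta^{-1/\sigma})$ indices satisfy $\theta<\Phi_k\le2\theta$. Summing over $\theta,2\theta,4\theta,\dots$ shows that only $O(\theta^{-1/\sigma})$ indices satisfy $\Phi_k>\theta$. The sequence $\Phi_k$ is nonincreasing and the constants do not depend on the iterates, so $\gap(k)=O(k^{-\sigma})$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}
At a nondegenerate solution with quadratic growth and positive defect, the loss of second order sufficiency observed in \cite{LFF} is shared by every $C^2$ reformulation satisfying Guignard's condition. Squared slack variables lose no more than necessary under LICQ, when $d\ge2$, or, in the worst case, when the constraints are fixed before the objective. For $d=1$, reformulations with dependent constraint gradients can do better, and the exact limits are $3$ and $8/3$.

The improved reformulations use information about the solution, and step \eqref{eq:pg} projects on a possibly nonconvex set. The rates above therefore measure conditioning, and they do not describe a practical solver. Also, we measured growth from a single point $u^*$, as the classical SOSC does. Our theorems make no claim about growth from a nonisolated set of lifted solutions, as studied in \cite{Ding}. Finally, nondegeneracy entered through Lemma~\ref{lem:normal}, and we do not know what replaces Table~\ref{tab} without it.

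\end{document}
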